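# Chains and Counters in Alternating Automata on Infinite Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** The antichain algorithm of Doyen and Raskin for Büchi universality replaces each chain of states of an alternating automaton by a single number. We ask whether chains can always be compressed in this way inside the automaton. On finite words they can, because an alternating automaton simulates a backward deterministic one with logarithmically many states. We show that this fails on infinite words. Let $L_k$ be the two-letter language stating that a counter of capacity $k$ is infinitely often empty and infinitely often full. It has an alternating automaton made of two chains and an initial state, and a backward deterministic Büchi automaton with $O(k)$ states. We prove that alternating Büchi automata for $L_k$ need $\Omega(\sqrt k)$ states, and that alternating parity, Rabin and Streett automata need $\Omega(k^{1/4})$ states. The Büchi exponent is optimal: $O(\sqrt{k\log k})$ states suffice, with no restriction on the size of transition formulas. Finally, we define a depth $d$ for every $\omega$-regular language, and show that the least number of states of an alternating Büchi automaton lies between $\Omega(\sqrt d)$ and $O((d+1)\log M)$, where $M\ge 2$ is the size of a semigroup recognizing the language.

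## 1. Introduction

Alternating Büchi automata (ABW) are a standard intermediate step in model-checking. They arise from temporal formulas and from the complementation procedure of Kupferman and Vardi [KV01], and their emptiness is decided through the construction of Miyano and Hayashi [MH84]. Doyen and Raskin [DR09] explore this construction backward, and keep only the maximal elements for a simulation pre-order. They give two predecessor algorithms. The first applies to every ABW and updates a pair of sets of states. The second applies to the Kupferman–Vardi automaton, whose states $(\ell,0),\dots,(\ell,k)$ form a chain. It replaces each chain by one number, the value at $\ell$ of a *characteristic function*, and so uses about $\log k$ bits where the first uses $k$.

It is natural to ask whether the second representation is really stronger than the first. Can a chain of $k$ states always be written in binary *inside* the automaton, so that plain sets of states are just as compact?

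On finite words the answer is yes. The size of the smallest alternating automaton for a language is, up to a constant factor, the logarithm of the size of the smallest deterministic automaton reading it from right to left [CKS81, Lei81]. Hence an automaton made of $c$ chains of length $k$ can be replaced by one with $O(c\log k)$ states. On infinite words, backward deterministic automata still accept all $\omega$-regular languages [CM03], and ABW translate into them with a single exponential [KV01, PW17]. To our knowledge, the converse logarithmic translation has not been studied.

In this paper, we show that there is no such translation, and we determine how far the simplest chain can be compressed. The language $L_k$ says that a saturating counter of capacity $k$ is infinitely often empty and infinitely often full. Throughout, size means number of states.

| Automaton | Size |
|---|---|
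| alternating, for the finite-word version of $L_k$ | $O(\log k)$ |
| backward deterministic Büchi | $O(k)$ |
| alternating Büchi | $\Omega(\sqrt k)$ and $O(\sqrt{k\log k})$ |
| alternating parity, Rabin or Streett | $\Omega(k^{1/4})$ |

Thus $n$ alternating states count exponentially high on finite words, but only to $n^{2-o(1)}$ on infinite words under a Büchi condition. The lower bounds also hold for the safety property that the counter never fills up.

The reason is the following. On a finite word, the backward computation starts from a known value at the last position. On an infinite word, the automaton must find its value by a nested fixed point, which converges in $O(n^2)$ steps. We show that each step can be made valid for a whole set of inputs at once, by requiring the factors of these inputs to begin alike. This forces only a constant increase in the amplitude of the counter. After $O(n^2)$ steps the automaton treats all remaining inputs in the same way, although the amplitude is $O(n^2)$ on some of them and arbitrarily large on others.

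The upper bound uses almost all of these steps. It stacks about $\sqrt{k/\log k}$ small counters, each of which needs a unary computation to be initialized. All these computations share one set of states, because a counter that is already initialized occupies only logarithmically many of them at any time.

We also show that this obstacle is the only one for languages with small semigroups. It is measured by a combinatorial depth, which determines the size of ABW up to a square and a factor logarithmic in the size of the semigroup.

The cost of counting has been studied on finite words [KTV00, Chi14], and for nondeterministic automata on infinite words [AKL08]. The lower bounds for alternating automata that we know of take the logarithm of the size of a non-alternating object. This is the case of the $\Omega(n\log n)$ bound derived from Büchi complementation [KV01, DJL19], and of the method of [Fij19] on finite words. Such arguments give at most $O(\log k)$ for $L_k$.

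*Structure of the paper.* Section 2 recalls the classical constructions and defines $L_k$. Section 3 presents the general technique, which Section 4 applies to obtain the lower bounds. Section 5 contains the upper bound and can be read directly after Section 2. Section 6 treats arbitrary $\omega$-regular languages.

## 2. Alternating Automata and Classical Constructions

**Definition 2.1.** An *alternating automaton* is a tuple $\mathcal A=\langle \mathsf{Loc},\iota,\Sigma,\delta,\alpha\rangle$, where $\mathsf{Loc}$ is a finite set of states, $\iota$ is the initial state, $\Sigma$ is a finite alphabet, each $\delta(\ell,\sigma)$ is a positive Boolean formula over $\mathsf{Loc}$, and $\alpha$ is an acceptance condition.

A *run* from $\ell$ on $w=\sigma_0\sigma_1\cdots$ is a tree labelled by states, with root labelled $\ell$. The children of a node of depth $t$ labelled $\ell'$ carry distinct labels, and the set of these labels satisfies $\delta(\ell',\sigma_t)$. The run is *accepting* if every infinite branch satisfies $\alpha$. We write $\mathsf{Acc}(w)$ for the set of states from which there is an accepting run on $w$, and $\mathcal L(\mathcal A)=\{w\mid\iota\in\mathsf{Acc}(w)\}$.

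A *Büchi* condition is a set of states to be visited infinitely often. A *Rabin* condition is a set of pairs $(I,B)$ of sets of states. It requires that, for some pair, $I$ is visited infinitely often and $B$ finitely often. *Co-Büchi* and *Streett* conditions are the respective negations, and parity conditions are particular Rabin conditions.

We use two standard facts. Dualizing the formulas and negating the condition complements the language [MS87]. In a finite game with a Rabin objective, the player who has this objective wins with a positional strategy whenever that player wins [Kla94].

**Predecessor operators.** For an ABW, the first algorithm of [DR09] computes the sets
$$F_\sigma(s)=\{\ell\mid s\models\delta(\ell,\sigma)\},\qquad G_\sigma(s,o)=F_\sigma\big(o\cup(s\cap\alpha)\big).$$
We extend them to finite words by $F_\varepsilon(s)=s$, $G_\varepsilon(s,o)=o$ and
$$F_{uv}(s)=F_u(F_v(s)),\qquad G_{uv}(s,o)=G_u\big(F_v(s),G_v(s,o)\big).$$
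These maps are monotone, and $G_u(s,s)=F_u(s)$. The next lemma restates the argument of [MH84].

**Lemma 2.2.** *For every ABW:*

(a) $\mathsf{Acc}(uw)=F_u(\mathsf{Acc}(w))$;

(b) *for every $w$, if $w=uw'$ and $u$ is long enough, then* $\mathsf{Acc}(w)\subseteq G_u(\mathsf{Acc}(w'),\emptyset)$;

(c) *if $s\subseteq G_{u_i}(s,\emptyset)$ for nonempty words $u_1,u_2,\dots$, then* $s\subseteq\mathsf{Acc}(u_1u_2\cdots)$.

*Proof.* Item (a) follows from the definition of runs. Let $o\subseteq s$. By induction on $u$, we have $\ell\in G_u(s,o)$ iff there is a finite run from $\ell$ on $u$ in which every branch of length $|u|$ ends in $s$, and either ends in $o$ or visits $\alpha$ after the root. By König's lemma, in an accepting run all sufficiently long branches visit $\alpha$ after the root, which gives (b). Concatenating finite runs gives (c). ∎

**Backward determinism.** On finite words, the maps $F_\sigma$ form a deterministic automaton for the reversed language. The converse is obtained by writing states in binary, with two alternating states for each bit.

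**Theorem 2.3** ([CKS81, Lei81]). *If the reverse of $K\subseteq\Sigma^*$ has a deterministic automaton with $N\ge2$ states, then $K$ has an alternating automaton with $O(\log N)$ states.*

On infinite words, a nondeterministic Büchi automaton is *backward deterministic* [CM03] if every state has exactly one predecessor for each letter, and every word labels exactly one path that visits accepting states infinitely often. The word is accepted if this path begins in an initial state, of which there may be several.

**The counter languages.** The *weight* $\|u\|$ of $u\in\{a,b\}^*$ is its number of $a$'s minus its number of $b$'s.

**Definition 2.4.** For $k\ge2$, let $K_k$ be the set of finite words over $\{a,b\}$ that have a factor of weight $k$ and a factor of weight $-k$. Let $L_k=K_k^\omega$ be the set of infinite words all of whose suffixes have such factors.

A counter of capacity $c$ is updated by
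$$T^c_\sigma(z)=\min\{c,\max\{0,z+\|\sigma\|\}\}.$$
A *trajectory* on $w=\sigma_0\sigma_1\cdots$ is a sequence in $\{0,\dots,k\}$ with $z_t=T^k_{\sigma_t}(z_{t+1})$ for all $t$. Trajectories exist by König's lemma.

**Lemma 2.5.** *Let $z$ be any trajectory on $w$. Then $z$ takes the value $k$ within every factor of weight $k$, and the value $0$ within every factor of weight $-k$. Moreover, $w\in L_k$ iff $z$ takes both values infinitely often.*

*Proof.* If $\sigma_t\cdots\sigma_{t'-1}$ has weight $k$ and $z_\tau<k$ for $t\le\tau<t'$, then $z_\tau\ge z_{\tau+1}+\|\sigma_\tau\|$ for these $\tau$. Hence $z_t\ge k$, a contradiction. Conversely, suppose that $z_t=k$ and $z_{t'}=0$ with $t<t'$, and that neither value occurs in between. Then no update between $t$ and $t'$ is truncated, so this factor has weight $k$. The case of weight $-k$ is symmetric. ∎

**Lemma 2.6.** *The language $K_k$ has an alternating automaton with $O(\log k)$ states. The language $L_k$ has an ABW consisting of an initial state and two chains of $k$ states, and a backward deterministic automaton with $O(k)$ states.*

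*Proof.* Take non-accepting states $\mathsf{up}_1,\dots,\mathsf{up}_k$ with $\delta(\mathsf{up}_j,a)=\mathsf{up}_{j-1}$, where $\mathsf{up}_0=\mathsf{true}$, and $\delta(\mathsf{up}_j,b)=\mathsf{up}_{\min\{j+1,k\}}$. Each $\mathsf{up}_j$ simulates $\mathsf{up}_{j+1}$, and $\mathsf{up}_k$ accepts the words having a factor of weight $k$. Define the states $\mathsf{down}_j$ symmetrically. An accepting state $\iota$ with $\delta(\iota,\sigma)=\iota\wedge\mathsf{up}_k\wedge\mathsf{down}_k$ then accepts $L_k$. The product of the two chains is a deterministic automaton with $(k+1)^2$ states for $K_k$. Since $K_k$ is its own reverse, Theorem 2.3 applies.

For the last claim, let $g$ be the pointwise minimum of all trajectories on $w$, which is a trajectory. Call $t$ an *overflow* of $z$ if $z_{t+1}=k$ and $\sigma_t=a$. We show that $g$ is the only trajectory with infinitely many zeros or infinitely many overflows. If $g$ had neither, we could subtract $1$ from a tail of $g$ and extend the result backward, contradicting minimality. If $z$ has infinitely many zeros, then $z=g$ at those positions, and hence everywhere. If $z$ has finitely many zeros and infinitely many overflows, then the weights of the prefixes of $w$ tend to $+\infty$. By Lemma 2.5, $g_t=k$ infinitely often, and again $z=g$.

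The automaton has three disjoint parts, each storing $z_t$ and one bit.

1. The bit tells which of $0$ and $k$ occurs first from $t$ on. Transitions that change the bit are accepting.
2. The bit tells whether $k$ occurs from $t$ on. Transitions with $z_t=0$ and the bit off are accepting.
3. The bit tells whether $0$ occurs from $t$ on. Overflows with the bit off are accepting.

All updates are backward deterministic, and on an accepting path the bits have their stated meaning. So there is exactly one accepting path. It follows $g$, and it lies in the first part iff $w\in L_k$. We make the states of this part initial. One more bit moves acceptance from transitions to states. ∎

## 3. Brackets and Fixed Points

Fix an ABW with $n$ states. On a periodic word $x^\omega$, the set $\mathsf{Acc}(x^\omega)$ can be computed by a nested iteration in which a set $s$ decreases, and a set $o$ increases for each value of $s$. The same layers underlie the ranks of [KV01]. We run this iteration for all words of $X^\omega$ simultaneously, and restrict $X$ at each step.

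**Definition 3.1.** Let $X\subseteq\Sigma^+$ be nonempty. A pair $\langle s,o\rangle$ with $o\subseteq s\subseteq\mathsf{Loc}$ is a *bracket* for $X$ if:

- (B1) $F_u(s)\subseteq s$ for all $u\in X^+$, and $\mathsf{Acc}(w)\subseteq s$ for all $w\in X^\omega$;
- (B2) $o\subseteq G_u(s,o)$ for all $u\in X^+$, and there is $r\ge1$ such that $o\subseteq G_u(s,\emptyset)$ for all $u\in X^rX^*$.

The bracket is *exact* if $o=s$.

The pair $\langle\mathsf{Loc},\emptyset\rangle$ is a bracket for every $X$. A bracket for $X$ is also a bracket for every nonempty subset of $X^+$.

**Lemma 3.2.** *If $\langle s,s\rangle$ is a bracket for $X$, then $\mathsf{Acc}(w)=s$ for all $w\in X^\omega$.*

*Proof.* One inclusion is in (B1). For the other, cut $w$ into words of $X^r$, and use (B2) and Lemma 2.2(c). ∎

**Lemma 3.3.** *Let $\langle s,o\rangle$ be a bracket for $X$ that is not exact, and let $x\in X$.*

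(a) *If $F_x(s)\neq s$, then $\langle F_x(s),\emptyset\rangle$ is a bracket for $xX^*$.*

(b) *If $F_y(s)=s$ for all $y\in X$, and $G_x(s,o)\ne o$, then $\langle s,G_x(s,o)\rangle$ is a bracket for $xX^*$.*

(c) *If $F_y(s)=s$ and $G_y(s,o)=o$ for all $y\in X$, then $\langle o,\emptyset\rangle$ is a bracket for $X$.*

*Proof.* Condition (B2) is trivial in (a) and (c), and (B1) is inherited in (b).

(a) For $v\in X^*$ we have $F_v(F_x(s))\subseteq s$, so $F_{xv}(F_x(s))\subseteq F_x(s)$. Every word of $(xX^*)^\omega$ has the form $xw$ with $w\in X^\omega$, and $\mathsf{Acc}(xw)=F_x(\mathsf{Acc}(w))\subseteq F_x(s)$.

(b) Let $o'=G_x(s,o)$. Then $o\subseteq o'\subseteq G_x(s,s)=s$. For $v\in X^*$,
$$G_{xv}(s,o')=G_x(s,G_v(s,o'))\supseteq G_x(s,o)=o'.$$
In the same way, $G_{xv}(s,\emptyset)\supseteq o'$ for $v\in X^rX^*$. So (B2) holds for $xX^*$ with $r+1$ in place of $r$.

(c) For $u\in X^+$ we have $G_u(s,o)=o$, and therefore $F_u(o)=G_u(o,o)\subseteq o$. Given $w\in X^\omega$, write $w=uw'$ with $w'\in X^\omega$ and $u\in X^+$ long enough. By Lemma 2.2(b), $\mathsf{Acc}(w)\subseteq G_u(\mathsf{Acc}(w'),\emptyset)\subseteq G_u(s,o)=o$. ∎

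We call each of these steps a *refinement*. We say that the ABW has *slack* at most $\kappa$ if $|s\setminus G_u(s,\emptyset)|\le\kappa$ whenever $u$ is nonempty and $F_u(s)=s$.

**Lemma 3.4.** *A sequence of refinements starting from $\langle\mathsf{Loc},\emptyset\rangle$ has length at most $n(n+1)/2$. If the slack is at most $\kappa$, it has length at most $n(\kappa+1)$.*

*Proof.* A refinement either shrinks $s$, or keeps $s$ and enlarges $o$. So the brackets to which refinements are applied have distinct pairs $(|s|,|o|)$, with $0\le|o|<|s|\le n$. This gives the first bound. A nonempty $o$ results from case (b), so it contains some $G_x(s,\emptyset)$ with $F_x(s)=s$. Hence either $o=\emptyset$ or $1\le|s\setminus o|\le\kappa$, which gives the second bound. ∎

## 4. Lower Bounds for Counters

We choose words for which refinements barely increase the amplitude of the counter. Let
$$x_0=b,\qquad x_1=a,\qquad x_{j+2}=x_{j+1}x_jx_j,\qquad X_j=\{x_j,x_{j+1}\}.$$
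Then $\|x_j\|=(-1)^{j+1}$ and $X_{j+1}\subseteq x_{j+1}X_j^*$. In particular, $X_{j+1}^\omega\subseteq X_j^\omega$.

**Lemma 4.1.** *A bracket for $X_j$ that is not exact has a refinement that is a bracket for $X_{j+3}$.*

*Proof.* The given pair $\langle s,o\rangle$ is a bracket for every $X_i$ with $i\ge j$. If $F_{x_{i+1}}(s)\ne s$ for some $i\in\{j,j+1\}$, apply Lemma 3.3(a) to $X_i$ and $x_{i+1}$. Otherwise, $F_u(s)=s$ for all $u\in X_{j+1}^+$. If now $G_{x_{i+1}}(s,o)\ne o$ for some $i\in\{j+1,j+2\}$, apply Lemma 3.3(b) to $X_i$ and $x_{i+1}$. In both cases we get a bracket for $X_{i+1}$, and hence for $X_{j+3}$. In the remaining case, Lemma 3.3(c) applies to $X_{j+2}$. ∎

For $k\ge5$ and $j=k-5$, consider the following periodic words of $X_j^\omega$:
$$w_k^+=(x_j^{\,k}\,x_{j+1}^{\,k})^\omega,\qquad w_k^-=(x_{j+1}x_j)^\omega.$$

**Lemma 4.2.** *We have $w_k^+\in L_k$, while $w_k^-$ has no factor of weight $k$ or $-k$.*

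*Proof.* The first claim is clear. Let $M_i$ be the largest absolute weight of a prefix of $x_i$. The two copies of $x_i$ in $x_{i+2}$ come after prefixes of weight $\pm1$ and $0$, so $M_{i+2}\le\max\{M_{i+1},M_i+1\}$. By induction, $M_i\le1+i/2$. The word $x_{j+1}x_j$ is a prefix of $x_{j+2}$ and has weight $0$. So every factor of $w_k^-$ has absolute weight at most $2M_{j+2}\le j+4<k$. ∎

An automaton *separates* these two words if it accepts exactly one of them. This holds for every automaton accepting $L_k$, the safety language "no factor has weight $k$", or the complement of either.

**Theorem 4.3.** *Let $k\ge5$. If an alternating Büchi or co-Büchi automaton with $n$ states separates $w_k^+$ and $w_k^-$, then $k\le\frac32n(n+1)+4$. In particular, $n\ge\sqrt{2k/3}-2$.*

*Proof.* By dualization, we may assume a Büchi condition. Let $h=n(n+1)/2$. By Lemmas 3.4 and 4.1, there is an exact bracket for $X_{3h}$. By Lemma 3.2, the automaton accepts all words of $X_{3h}^\omega$ or none. Hence $k-5<3h$. ∎

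For Rabin conditions, it suffices to build an ABW that accepts a subset of the language containing one given word. We do so with a variant of Rabin measures [KK91] and lazy progress measures [DJL19]. As with characteristic functions, only the least label of each state matters, and this bounds the slack.

**Lemma 4.4.** *Let $\mathcal A$ be an alternating Rabin automaton with $n$ states that accepts $v^\omega$. There is an ABW $\mathcal B$ with at most $2n(2n^2+1)$ states and slack at most $2n$ such that $v^\omega\in\mathcal L(\mathcal B)\subseteq\mathcal L(\mathcal A)$.*

*Proof.* Acceptance of $v^\omega$ is a finite Rabin game. A positional winning strategy gives a graph $H$ on the pairs of $\mathsf{Loc}\times\mathbb Z_{|v|}$ reachable from $(\iota,0)$. Its unfolding is a run on $v^\omega$, and all its infinite paths satisfy the Rabin condition.

Call *component* each strongly connected component (SCC) of $H$ that contains an edge. A component $C$ has a path visiting all its vertices infinitely often. So there is a pair $(I_C,B_C)$ such that some state occurring in $C$ is in $I_C$ and none is in $B_C$. Let $D_C$ be the set of vertices of $C$ whose state is in $I_C$. Recursively, the SCCs of $C\setminus D_C$ that contain an edge are also components.

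Two components are nested or disjoint. Every component meets $\mathsf{Loc}\times\{0\}$, and the set of occurring states shrinks at each level of nesting. So there are at most $n^2$ components.

Order the vertices linearly as follows. List the SCCs of $H$ so that the edges between them go down. Inside a component $C$, put $D_C$ lowest, and then order $C\setminus D_C$ in the same way. Components become intervals, and

$(*)$ every edge goes strictly down, or goes from $D_C$ into $C$ for some component $C$.

The boundaries of the components cut the order into at most $2n^2+1$ intervals, which we call *labels*. We view each component as an interval of labels.

A pair $(\ell,\mu)$ of a state and a label is *legal* if $\ell\notin B_C$ for every component $C\ni\mu$. It is a *reset* if $\ell\in I_C$ for some component $C\ni\mu$. A reset *uses* the largest such component, and we let $\rho(\ell,\mu)$ be the top label of that component. For other pairs, let $\rho(\ell,\mu)=\mu$.

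The states of $\mathcal B$ are the triples $(\ell,\lambda,e)$ with $\lambda$ a label and $e\in\{0,1\}$. Those with $e=1$ are accepting. The initial state consists of $\iota$, the top label and $0$. The formula for $(\ell,\lambda,e)$ and $\sigma$ is
$$\bigvee_{\mu\le\lambda,\ (\ell,\mu)\text{ legal}}\delta(\ell,\sigma)\big[\ell'\mapsto(\ell',\rho(\ell,\mu),e')\big],$$
where $e'=1$ iff $\mu<\lambda$ or $(\ell,\mu)$ is a reset.

First, $\mathcal B$ accepts $v^\omega$. Follow $H$, and always choose for $\mu$ the label of the current vertex. This pair is legal. By $(*)$, the label of the next vertex is at most $\rho(\ell,\mu)$, and every infinite path has infinitely many resets.

Second, $\mathcal L(\mathcal B)\subseteq\mathcal L(\mathcal A)$. Prune an accepting run of $\mathcal B$ so that each node uses one disjunct. It then projects to a run of $\mathcal A$. An infinite branch has infinitely many resets, since labels cannot otherwise increase. Let $C$ be maximal among the components used infinitely often, and consider a tail of the branch on which only such components are used. Each of them is inside $C$ or disjoint from $C$. So a label below $C$ is followed only by labels below $C$, which is impossible, and a label in $C$ is never followed by one above $C$. The chosen labels therefore eventually stay in $C$, and the branch satisfies $(I_C,B_C)$.

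Third, we bound the slack. In $\mathcal B$, let $F_u(s)=s$, $u=\sigma u'$ and $s'=F_{u'}(s)$. The set $s'$ is an image under $F_\tau$ for some letter $\tau$, so membership in $s'$ does not depend on the bit $e$. Suppose that $(\ell,\lambda,e)\in s=F_\sigma(s')$ through the disjunct $\mu$. For $\lambda'>\lambda$, the disjunct $\mu$ of a state $(\ell,\lambda',\cdot)$ is then satisfied by the accepting states of $s'$. Hence this state is in $G_u(s,\emptyset)$. For each $\ell$, only the two states of $s$ with the least label can lie outside $G_u(s,\emptyset)$. ∎

**Theorem 4.5.** *Let $k\ge5$. An alternating parity, Rabin or Streett automaton that separates $w_k^+$ and $w_k^-$ has at least $k^{1/4}/3$ states, whatever its number of priorities or pairs.*

*Proof.* By dualization, we may assume a Rabin condition. Let $n$ be the number of states, and apply Lemma 4.4 to the accepted word. The resulting ABW separates the two words. The proof of Theorem 4.3, with the second bound of Lemma 3.4, gives
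$$k\le3\cdot2n(2n^2+1)(2n+1)+4\le81n^4.\qquad∎$$

## 5. A Small Büchi Automaton for Counters

We now show that the exponent in Theorem 4.3 is optimal. Fix an integer $\beta\ge1$, and let
$$p=2^\beta-1,\qquad m=\lceil k/p\rceil,\qquad c_i=\min\{ip,k\}\quad(0\le i\le m).$$
The automaton follows the counters of capacities $c_1,\dots,c_m$ together. It guesses their differences in binary, and verifies each guess in a shared set of states.

**Stacks.** A *stack* of length $i\le m$ is an integer vector $z=(z(1),\dots,z(i))$ such that
$$0\le z(l)-z(l-1)\le c_l-c_{l-1}\qquad(1\le l\le i),$$
where $z(0)=0$. For $i\ge1$, its *digit* is $z(i)-z(i-1)\in\{0,\dots,p\}$. We write $z|_l$ for its prefix of length $l$. Among stacks of length $m$, the only one ending in $0$ is $\mathbf 0=(0,\dots,0)$, and the only one ending in $k$ is $\mathbf c=(c_1,\dots,c_m)$.

Let $T_\sigma z$ be the vector with entries $T^{c_l}_\sigma(z(l))$. It is again a stack, because $y\le y'\le y+\Delta$ implies
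$$T^c_\sigma(y)\le T^{c+\Delta}_\sigma(y')\le T^c_\sigma(y)+\Delta.$$

**Cells.** We use a standard encoding of comparison by disjointness, found for instance in [LT05]. Write digits with $\beta$ bits, and let $P$ be the set of the $p$ binary strings of length less than $\beta$. For a digit $\gamma$, let
$$\mathsf{one}(\gamma)=\{y\in P\mid y1\text{ is a prefix of }\gamma\},\qquad \mathsf{zero}(\gamma)=\{y\in P\mid y0\text{ is a prefix of }\gamma\}.$$
These two sets have $\beta$ elements in total, and $\mathsf{one}(0)=\emptyset$. By considering the first bit where two digits differ, we see that $\mathsf{one}(\gamma)\cap\mathsf{zero}(\gamma')=\emptyset$ iff $\gamma\le\gamma'$.

Let $W$ be a set of $p+\beta m$ states, called *cells*. We define sets $\mathsf{One}(z),\mathsf{Zero}(z)\subseteq W$ by induction on the length of $z$. For each stack $y$ of length $i<m$, including the empty one, choose an injection $\pi_y:P\to W$ whose image avoids $\mathsf{One}(y|_l)\cup\mathsf{Zero}(y|_l)$ for $1\le l\le i$. This is possible because only $\beta i$ cells are excluded. If $z$ extends $y$ by one entry and has digit $\gamma$, let
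$$\mathsf{One}(z)=\pi_y(\mathsf{one}(\gamma)),\qquad\mathsf{Zero}(z)=\pi_y(\mathsf{zero}(\gamma)).$$
The construction ensures the following.

- (P1) For a stack $z$, the sets $\mathsf{One}(z|_l)\cup\mathsf{Zero}(z|_l)$ for distinct $l$ are disjoint.
- (P2) If $z,z'$ have length $i$ and $z|_{i-1}=z'|_{i-1}$, then $\mathsf{One}(z)\cap\mathsf{Zero}(z')=\emptyset$ iff $z(i)\le z'(i)$.

**Registers.** For $1\le i\le m$, the *register* $R_i$ is a set of $2\beta$ new states, one for each bit position and bit value. For a stack $z$ of length $i$, let $\mathsf{code}(z)\subseteq R_i$ consist of the $\beta$ states that spell its digit, and let
$$\mathsf{low}(z)=\bigcup_{1\le l<i}\mathsf{code}(z|_l).$$
An inclusion between two codes implies that the digits are equal.

Every register state has a *twin* with the same transitions, and $\widehat{\mathsf{code}}(z)$ is the set of twins of $\mathsf{code}(z)$. Twins are accepting, while cells and register states are not.

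**Definition 5.1.** For each letter $\sigma$ and each stack $z$ of length $i\ge1$, we have the following rules, written as head $\leftarrow$ body:
$$\begin{array}{llcl}
(\text{count})&\mathsf{One}(T_\sigma z)&\leftarrow&\mathsf{low}(z)\cup\widehat{\mathsf{code}}(z)\cup\mathsf{One}(z),\\[2pt]
(\text{store})&\mathsf{code}(T_\sigma z)&\leftarrow&\mathsf{low}(z)\cup\widehat{\mathsf{code}}(z)\cup\mathsf{One}(z),\quad\text{provided }(T_\sigma z)(i)=c_i,\\[2pt]
(\text{copy})&\mathsf{code}(T_\sigma z)&\leftarrow&\mathsf{low}(z)\cup\mathsf{code}(z).
\end{array}$$
For a cell or register state $\ell$, the formula $\delta(\ell,\sigma)$ has one disjunct for each rule for $\sigma$ whose head contains $\ell$. This disjunct is the conjunction of the states in the body.

The ABW $\mathcal A_k$ has three more states: an accepting initial state $\iota$, and non-accepting states $e_{\mathbf 0}$ and $e_{\mathbf c}$. Their transitions are
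$$\delta(\iota,\sigma)=\iota\wedge e_{\mathbf 0}\wedge e_{\mathbf c},\qquad\delta(e_z,\sigma)=e_z\vee\bigwedge\big(\mathsf{low}(z)\cup\mathsf{code}(z)\big)\quad\text{for }z\in\{\mathbf 0,\mathbf c\}.$$

Informally, $\mathsf{One}(z)$ asserts that the $i$-th counter is at least $z(i)$. Such a lower bound determines the value when it reaches $c_i$, and it can then be stored in binary. The twins restrict the rule (count) to the value held in the register. This is what leaves most cells free for the other counters.

Fix a word $w=\sigma_0\sigma_1\cdots$, and let $A_t=\mathsf{Acc}(\sigma_t\sigma_{t+1}\cdots)$. By König's lemma, there are stacks $g_0,g_1,\dots$ of length $m$ with $g_t=T_{\sigma_t}g_{t+1}$. Fix such a sequence. Its last entries form a trajectory, so by Lemma 2.5, $w\in L_k$ iff both $\mathbf 0$ and $\mathbf c$ occur infinitely often in it.

**Lemma 5.2.** *For all $1\le i\le m$ and all $t$, we have $A_t\cap R_i\subseteq\mathsf{code}(g_t|_i)$ and $A_t\cap\mathsf{Zero}(g_t|_i)=\emptyset$.*

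*Proof.* The *delay* of $\ell\in A_t$ is the least $j$ such that $\ell\in G_{\sigma_t\cdots\sigma_{t+j-1}}(A_{t+j},\emptyset)$. It exists by Lemma 2.2(b). If $\ell$ is a cell or a register state, then it is in the head of a rule for $\sigma_t$ whose body is contained in $A_{t+1}$, and in which all non-accepting states of the body have smaller delay. Note also that a twin is in $A_{t+1}$ iff its register state is.

We use an outer induction on $i$ and an inner induction on the delay, for all $t$ together. Let $\ell\in A_t$ be a cell or a state of $R_i$, and take such a rule. Let $z$ be its stack, let $l$ be the length of $z$, and let $z'=T_{\sigma_t}z$.

First, assume $l<i$. Then $\ell$ is a cell and the rule is (count). The outer hypothesis, applied to $\mathsf{low}(z)$ and to the twins, gives $z=g_{t+1}|_l$. So $\ell\in\mathsf{One}(g_t|_l)$, and $\ell\notin\mathsf{Zero}(g_t|_i)$ by (P1).

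Second, assume $l>i$. Again $\ell$ is a cell, and $\ell\in\mathsf{One}(z')$. The body contains the non-accepting states of $\mathsf{code}(z|_1),\dots,\mathsf{code}(z|_i)$. The two hypotheses give $z|_i=g_{t+1}|_i$, and so $z'|_i=g_t|_i$. By (P1) for $z'$, we get $\ell\notin\mathsf{Zero}(g_t|_i)$.

Third, assume $l=i$. The outer hypothesis gives $z|_{i-1}=g_{t+1}|_{i-1}$, and so $z'|_{i-1}=g_t|_{i-1}$. If the rule is (copy), the inner hypothesis gives $z=g_{t+1}|_i$, so $\ell\in\mathsf{code}(g_t|_i)$. Otherwise, the inner hypothesis shows that $\mathsf{One}(z)$ avoids $\mathsf{Zero}(g_{t+1}|_i)$. By (P2), $z(i)\le g_{t+1}(i)$, and by monotonicity $z'(i)\le g_t(i)$. For (count), (P2) now gives $\ell\notin\mathsf{Zero}(g_t|_i)$. For (store), we have $c_i=z'(i)\le g_t(i)\le c_i$, so $z'=g_t|_i$ and $\ell\in\mathsf{code}(g_t|_i)$. ∎

**Lemma 5.3.** *If $w\in L_k$, then $\mathsf{code}(g_t|_i)\subseteq A_t$ for all $1\le i\le m$ and all $t$.*

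*Proof.* We construct runs in which every node at position $t$ is labelled by a state of
$$\mathsf{One}(g_t|_i)\cup\mathsf{code}(g_t|_i)\cup\widehat{\mathsf{code}}(g_t|_i)$$
for some $i$. By (P1), this $i$ is unique, and we call it the *level* of the node. At such a node, apply a rule for $\sigma_t$ and $z=g_{t+1}|_i$. For a cell, use (count). For a register state or a twin, use (store) if $g_t=\mathbf c$, and (copy) otherwise. The children have the required form, and their levels are at most $i$.

Suppose that an infinite branch contains finitely many twins. Then some tail of it has no twin and has constant level. On this tail, a cell is always followed by a cell. A register state is followed by a cell at the next position with $g_t=\mathbf c$, which exists. So the branch eventually consists of cells. This is impossible, since $g_t=\mathbf 0$ infinitely often and all sets $\mathsf{One}(\mathbf 0|_i)$ are empty. Hence the runs are accepting. ∎

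**Theorem 5.4.** *The language $L_k$ is accepted by an ABW with $O(\sqrt{k\log k})$ states.*

*Proof.* The automaton $\mathcal A_k$ accepts $w$ iff, for each $z\in\{\mathbf 0,\mathbf c\}$, we have $\mathsf{low}(z)\cup\mathsf{code}(z)\subseteq A_t$ for infinitely many $t$. By Lemma 5.2, this inclusion implies $g_t=z$, so every accepted word is in $L_k$. The converse follows from Lemma 5.3.

The automaton has $p+5\beta m+3$ states. Choosing $2^\beta$ within a factor two of $\sqrt{k\log_2 k}$ gives the bound. ∎

The transition formulas range over all stacks, so as written they have size exponential in the number of states. The lower bounds of Section 4 hold for formulas of any size.

## 6. Arbitrary $\omega$-Regular Languages

The argument of Section 3 suggests an invariant of a language $L\subseteq\Sigma^\omega$ that does not mention automata.

**Definition 6.1.** A nonempty set $X\subseteq\Sigma^+$ is *$0$-settled* if, for every $u\in\Sigma^*$, the set $uX^\omega$ is contained in $L$ or disjoint from $L$. It is *$(d+1)$-settled* if every nonempty $Y\subseteq X$ contains a word $x$ such that $xY^*$ is $d$-settled. The *depth* of $L$ is the least $d$ such that $\Sigma$ is $d$-settled.

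A $0$-settled set is $d$-settled for all $d$. A morphism $\eta$ from $\Sigma^+$ to a finite semigroup $S$ *recognizes* $L$ if the membership in $L$ of a product $u_0u_1\cdots$ of nonempty words depends only on $\eta(u_0),\eta(u_1),\dots$. Every $\omega$-regular language is recognized by its syntactic morphism [Arn85].

The upper bound below repeatedly cuts the input at the occurrences of a chosen value. This idea comes from the local divisor method [DG08].

**Theorem 6.2.** *Let $L$ be an $\omega$-regular language of depth $d$, recognized by a morphism into a semigroup $S$ with $|S|\ge2$. Let $n$ be the least number of states of an ABW for $L$. Then*
$$d\le n(n+1)/2\qquad\text{and}\qquad n=O\big((d+1)\log|S|\big),$$
*where the implicit constant is absolute.*

*Proof.* A set with an exact bracket is $0$-settled, by Lemmas 3.2 and 2.2(a). Suppose that $X$ has a bracket that is not exact, and let $Y\subseteq X$ be nonempty. One of the cases of Lemma 3.3 applies to $Y$, and gives a refinement that is a bracket for $xY^*$, for some $x\in Y$. The first inequality follows by induction on the number of refinements still possible, which is bounded by Lemma 3.4.

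For the second, we build an ABW whose states come in pairs accepting complementary languages. New states never occur in the transitions of older ones. A *signal* is a function from $\Sigma^\omega$ to a finite set, and its value at position $t$ is its value on the suffix starting at $t$. It is *available* if this value is determined by $\sigma_t$ and by the set of existing states that accept the suffix starting at $t+1$. Because the states come in pairs, every test on available signals can be written as a positive formula.

Let $Q$ be an available Boolean signal. One pair of states makes "$Q$ holds at the next position" available. One pair makes "eventually $Q$" available: a non-accepting state waits for $Q$, and an accepting state checks that $Q$ never holds. Hence "infinitely often $Q$" also costs $O(1)$ states.

Suppose that an available signal marks infinitely many positions of every word. Let $\mathsf{val}_t=\eta(\sigma_t\cdots\sigma_{t'-1})$, where $t'$ is the first marked position after $t$. Then $\mathsf{val}_t=\eta(\sigma_t)$ if $t+1$ is marked, and $\mathsf{val}_t=\eta(\sigma_t)\cdot\mathsf{val}_{t+1}$ otherwise. Write this recurrence in binary, with two non-accepting states for each bit. By induction on $t'-t$, these states accept the intended languages. So $\mathsf{val}$ becomes available with $O(\log|S|)$ new states.

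We proceed in $d$ rounds. After round $r$, we have an available marking with infinitely many marks on every word. We also have an available signal that is constant along each word, and whose value is a $(d-r)$-settled set $X$ such that $\mathsf{val}_t\in\eta(X)$ at all marked positions. Initially, every position is marked and $X=\Sigma$.

For the next round, fix the following data for each possible value of $X$. Let $Y_1=X$. While $Y_i$ is nonempty, choose $y_i\in Y_i$ such that $y_iY_i^*$ is $(d-r-1)$-settled, and let
$$Y_{i+1}=\{y\in Y_i\mid\eta(y)\ne\eta(y_i)\}.$$
Each marked position $t$ has a unique *index* $i\le|S|$ with $\mathsf{val}_t=\eta(y_i)$.

Let $j$ be the least index that occurs infinitely often. We make its bits available one by one, starting with the most significant. A bit is $0$ iff infinitely many indices agree with $j$ on the higher bits and have $0$ at this place. This takes $O(\log|S|)$ states in total.

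Now keep only the marks of index $j$ after which no smaller index occurs. Infinitely many marks remain, and the factors between consecutive ones have their values in $\eta(y_jY_j^*)$. We replace $X$ by $y_jY_j^*$, which completes the round.

After $d$ rounds, $X$ is $0$-settled. The input is a word of value $\mathsf{val}_0$ followed by words with values in $\eta(X)$. So its membership in $L$ is determined by $\mathsf{val}_0$ and $X$, and an initial state can test it. ∎

The languages $L_k$ show that the depth cannot be omitted from the upper bound. Associate with a finite word its backward action on the counter of capacity $k$, together with the two sets of starting values from which the counter meets $0$ and meets $k$. The action is a shift truncated to an interval, and the two sets are an initial and a final segment of $\{0,\dots,k\}$. By Lemma 2.5, this gives a semigroup of size $O(k^5)$ recognizing $L_k$.

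They also show that the inequality $d\le n(n+1)/2$ is tight up to a logarithmic factor. In Definition 6.1, start with $Y=\{a,b\}$. Whenever $x$ is chosen from $Y=\{x,y\}$, continue with $\{x,xyy\}$. After $d$ steps we obtain words $x,y$ of opposite weights $\pm1$ in a $0$-settled set, and their prefixes have absolute weight at most $d+1$. Since $(x^ky^k)^\omega\in L_k$, also $(xy)^\omega\in L_k$. Hence $k\le2d+4$, while $n^2=O(k\log k)$ by Theorem 5.4.

## 7. Conclusion

Representing a chain of states by a number can be exponentially more compact than every equivalent alternating Büchi, parity, Rabin or Streett automaton. On finite words there is no such gap. The difference comes from the need to initialize a backward computation without a last position, and it is present even for a language whose backward deterministic automaton and semigroup have polynomial size. For a bounded counter and a Büchi condition, the best possible saving is quadratic, up to a logarithmic factor.

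Several questions remain open. A factor $\sqrt{\log k}$ separates Theorems 4.3 and 5.4. For parity, Rabin and Streett conditions, the exponent is only known to lie between $1/4$ and $1/2$. Our proof uses positional strategies, and does not cover Muller conditions. Finally, we have ruled out a general compression of chains, but we have not determined how far the particular chains of the Kupferman–Vardi construction can be compressed.
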